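# A Short Proof of the Validity of Direct Confidence Intervals in Nonparametric Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fan and Liu (2012) form a confidence interval for a conditional quantile by evaluating a symmetrized k-NN quantile estimator at two nearby levels. We prove their main theorem, that the coverage tends to the nominal level, from three Riemann sums and Lindeberg's theorem. We assume i.i.d. data, a scalar covariate, continuous distribution functions, a compactly supported Lipschitz kernel with mean zero, a linear expansion in the covariate with quadratic remainder, and $nh\to\infty$, $nh^5\to0$. Their assumptions imply these. When the expansion is uniform on a compact set and $h=n^{-\delta}$ with $1/5<\delta<1/3$, the same estimates and classical Gaussian approximations give the limiting coverage of their confidence band, without a Bahadur representation. This limit is in general not the nominal level, and we give the constant that restores it on sets of positive probability. We also give a direct proof for their generic interval, assuming weak convergence of the quantile process to a continuous Gaussian limit.

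**Keywords:** Confidence Interval; Confidence Band; Symmetrized k-NN Estimator; Rearranged Quantile Curve

**JEL Codes:** C12; C14; C21

## 1 Introduction

Since Koenker and Bassett (1978), a recurring difficulty in quantile regression has been that standard errors involve an unknown conditional density. The direct approach avoids this density by using two estimated quantiles as the endpoints of a confidence interval. It goes back to Thompson (1936) for random samples and Woodruff (1952) for weighted samples, and Zhou and Portnoy (1996) developed it for linear models.

Fan and Liu (2012), henceforth FL, carry the approach to nonparametric models using the rank-based estimator of Yang (1981) and Stute (1984, 1986); see Fan and Liu (2016) for the published version. Their main result, Theorem 2.1, states that the resulting interval has asymptotically exact coverage. Its proof starts from Stute's (1986) functional limit theorem, passes to the quantile process by the functional delta method, and then uses equicontinuity. Their band, in Theorem 2.3, rests on seven lemmas leading to a uniform Bahadur representation and on the strong approximation of Härdle and Song (2010).

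Several related intervals have been studied since. Goldman and Kaplan (2017) use interpolated order statistics of a local sample. Jang and Candès (2023) use kernel-weighted quantiles, with a fixed bandwidth and a smoothed target. Bugni, Canay, and Kim (2026) dispense with the quantile process by comparing the $k$ nearest responses with an i.i.d. sample in total variation. Their interval is unweighted, and their density conditions are not nested with those of Fan and Liu. None of these results covers the interval considered here. The shortest route to FL's theorem that we can assemble from the literature combines Woodruff's inversion with a pointwise limit theorem of the kind in Stute (1984). That theorem is itself proved by expanding the kernel around the population ranks and bounding the oscillations of the empirical process, which requires $nh^3\to\infty$.

Our proof leaves the ranks in place. Coverage is an event about the estimated distribution function at the true quantile. Given the covariates, this is a weighted sum of independent Bernoulli variables, and its weights are values of the kernel on an equally spaced grid. The population ranks enter only the bias, where the Kolmogorov bound $O_p(n^{-1/2})$ is already small enough. The result is FL's Theorem 2.1 under weaker assumptions.

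The same estimates, made uniform over a compact covariate set, determine the limiting coverage of the band for FL's bandwidths. They show that FL's Theorem 2.3 is false with the centering constant as printed, and they supply the correct constant. Theorem numbers and this correction refer to the December 2012 version; we have not checked the constant in later versions. We do not treat FL's semiparametric extensions, their Theorems 3.1–3.4.

The individual devices are not new. The inversion is Woodruff's, and conditional independence of responses ordered by a covariate is used in Bhattacharya (1974). Zhao (2026) combines inversion with conditioning on the design for kernel-weighted quantiles in a calibration problem. The Bernoulli pivot used for the band appears in Chernozhukov, Hansen, and Jansson (2009), and partial-sum approximations are standard for fixed-design bands, as in Eubank and Speckman (1993). Our contribution is to show that these devices can replace the empirical process theory behind FL's interval and band.

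Section 2 states the results for the interval and the band. Section 3 treats the generic interval of FL's Theorem 4.1, and Section 4 concludes. Appendix A contains the proofs for Section 2. Appendix B contains the Gaussian approximation, which only the band requires.

## 2 Nonparametric Quantile Regression

Let $\{X_i,Y_i\}_{i=1}^n$ be i.i.d. copies of a pair $(X,Y)$ of real random variables. Fix $p,\alpha\in(0,1)$ and let $\xi_p(x)=F_{Y|X}^{-1}(p|x)$. All inverses are generalized inverses, so that for any distribution function $F$ and $\tau\in(0,1)$,

$$F^{-1}(\tau)\le y\iff \tau\le F(y). \tag{1}$$

Let $F_n$ be the empirical distribution function of the covariates, $K$ a kernel, and $h=h_n$ a bandwidth. The symmetrized k-NN estimator is

$$\widehat F_n(y|x)=\sum_{i=1}^n w_i(x)1\{Y_i\le y\},\qquad w_i(x)=\frac{K\big((F_n(x)-F_n(X_i))/h\big)}{\sum_{j}K\big((F_n(x)-F_n(X_j))/h\big)}.$$

It may be defined arbitrarily when the denominator vanishes. We write

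$$m=nh,\qquad R(K)=\int K^2,\qquad \sigma_n=\sqrt{R(K)p(1-p)/m},$$

$$U_i=F_X(X_i),\qquad H(y|u)=F_{Y|X}(y|F_X^{-1}(u)),\qquad D_n=\sup_x|F_n(x)-F_X(x)|.$$

### 2.1 The Confidence Interval

With $z$ the upper $\alpha/2$ point of the standard normal distribution, FL's interval at a point $x_0$ is

$$\mathrm{CIN}_{1-\alpha}=\Big(\widehat F_n^{-1}(p-z\sigma_n|x_0),\ \widehat F_n^{-1}(p+z\sigma_n|x_0)\Big].$$

We work under the following conditions.

**Assumption (X′).** $F_X$ is continuous, and $F_{Y|X}(\cdot|x)$ is continuous for every $x$.

**Assumption (K′).** $K$ is a Lipschitz probability density with mean zero and support in $[-A,A]$.

**Assumption (S′) at $x$.** With $u_x=F_X(x)$, there are constants $L,r>0$ and $\gamma$ such that $[u_x-r,u_x+r]\subset(0,1)$ and

$$\big|H(\xi_p(x)|u)-p-\gamma(u-u_x)\big|\le L(u-u_x)^2\quad\text{for }|u-u_x|\le r.$$

**Assumption (H′).** $nh\to\infty$ and $nh^5\to0$.

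The hypotheses of FL's Theorem 2.1 imply all four. FL assume a continuous $F_X$ and a conditional density, a twice continuously differentiable kernel that otherwise is as in (K′), and $h=n^{-\delta}$ with $1/5<\delta<1/3$. Their point $x_0$ is interior and not on a flat part of $F_X$, so $H(\xi_p(x_0)|u_{x_0})=p$. Their Assumption (S)(ii) makes $\partial H(y|u)/\partial u$ Lipschitz near $u_{x_0}$, and Taylor's formula at $y=\xi_p(x_0)$ then gives (S′). We do not need their Assumption (S)(i), positivity of the conditional density, derivatives of $K$ beyond the Lipschitz condition, or $nh^3\to\infty$.

**THEOREM 2.1** *Let Assumptions (X′), (K′), and (H′) hold, and let (S′) hold at $x_0$. Then* $\Pr(\xi_p(x_0)\in\mathrm{CIN}_{1-\alpha})\to1-\alpha$.

The following deterministic lemma contains all the calculation that the theorem requires.

**Lemma 2.2** *Let (X′) and (K′) hold, let (S′) hold at $x$, and let the $X_i$ be distinct. Put $w_i=w_i(x)$ and $p_i=H(\xi_p(x)|U_i)$. There are constants $\epsilon,M>0$, depending only on $K,L,r$, such that whenever $h+D_n+1/m\le\epsilon$:*

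*(i) $\max_iw_i\le M/m$ and $\big|m\sum_iw_i^2-R(K)\big|\le M/m$;*

*(ii) $|p_i-p|\le M(h+D_n)$ for every $i$ with $w_i>0$;*

*(iii) $\big|\sum_iw_ip_i-p\big|\le M(h^2+D_n)$.*

Part (iii) shows that using empirical ranks costs only $O(D_n)=O_p(n^{-1/2})$. This is negligible beside $\sigma_n$ because $h\to0$.

### 2.2 The Confidence Band

Let $h=n^{-\delta}$ and let $\mathcal J$ be a nonempty compact set of covariate values. Put $a_n=(2\delta\log n)^{1/2}$ and $c(\alpha)=\log2-\log|\log(1-\alpha)|$. For $\kappa>0$, define

$$c_n=a_n+\frac{c(\alpha)+\log\kappa}{a_n},\qquad \mathrm{CBN}_\kappa(x)=\Big[\widehat F_n^{-1}(p-c_n\sigma_n|x),\ \widehat F_n^{-1}(p+c_n\sigma_n|x)\Big].$$

Finally, let

$$\lambda=\frac{\int(K')^2}{R(K)},\qquad \ell=\Pr(X\in\mathcal J),\qquad \kappa_0=\frac{\ell\sqrt\lambda}{2\pi}.$$

FL's band is the case $\kappa=\lambda/(4\pi)$.

**THEOREM 2.3** *Let (X′) and (K′) hold, let (S′) hold at every $x\in\mathcal J$ with common $L$ and $r$, and let $1/5<\delta<1/3$. Then for every $\kappa>0$,*

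$$\Pr\big(\xi_p(x)\in\mathrm{CBN}_\kappa(x)\text{ for all }x\in\mathcal J\big)\to(1-\alpha)^{\kappa_0/\kappa}.$$

*If $\ell>0$, the limit is $1-\alpha$ for $\kappa=\kappa_0$, and also when $\ell$ in $\kappa_0$ is replaced by the sample proportion of $X_i$ in $\mathcal J$.*

The uniform version of (S′) follows as above from FL's Assumption $(\tilde{\mathrm S})$, which imposes their smoothness condition uniformly on a compact set interior to the support of $X$. Their Assumption (B) is not needed.

**Remark 2.1.** For FL's choice of $\kappa$ the limit is $(1-\alpha)^{2\ell/\sqrt\lambda}$, which is nominal only if $\ell=\sqrt\lambda/2$. For example, let $X$ and $Y$ be independent and uniform on $[0,1]$, let $\mathcal J=[1/4,3/4]$, and use the triweight kernel, for which $\lambda=3.9$. All of FL's assumptions hold, yet a nominal 95% band has limiting coverage of about 97.4%. The band undercovers when $\ell>\sqrt\lambda/2$.

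The next lemma takes the place of the Bahadur representation. Let

$$B_i=1\{Y_i\le\xi_p(X_i)\},\qquad S_n(x)=\sum_iw_i(x)(B_i-p).$$

Under (X′), the $B_i$ are i.i.d. Bernoulli$(p)$ and independent of the covariates.

**Lemma 2.4** *Under the assumptions of Theorem 2.3,*

$$\sup_{x\in\mathcal J}\big|\widehat F_n(\xi_p(x)|x)-p-S_n(x)\big|=o_p(\sigma_n/a_n).$$

## 3 The Generic Confidence Interval

Relation (1) also gives a direct proof of FL's Theorem 4.1. Write $\xi(\tau)=\xi_\tau(x_0)$, and let $\widehat\xi(\tau)$ be any estimator that is bounded and measurable in $\tau\in(0,1)$. Its rearrangement is $\widehat\xi^*=Q_n^{-1}$, where

$$Q_n(y)=\int_0^11\{\widehat\xi(\tau)\le y\}\,d\tau.$$

**Assumption (G′).** (i) $\xi$ has a derivative $q>0$ at $p$. (ii) For some $b_n\to\infty$, the process $Z_n=b_n(\widehat\xi-\xi)$ converges weakly in $l^\infty(0,1)$ to a centered Gaussian process with continuous paths and variance $q^2p(1-p)\varpi^2$ at $p$, where $\varpi>0$. (iii) $\widehat\varpi\to\varpi$ in probability.

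FL's Assumption (G) and their consistent estimator of $\varpi$ give (G′), once the centering and path continuity that their proof uses are made explicit. Put $s_n=z\widehat\varpi\sqrt{p(1-p)}/b_n$.

**THEOREM 3.1** *Under Assumption (G′),* $\Pr\big(\widehat\xi^*(p-s_n)\le\xi(p)\le\widehat\xi^*(p+s_n)\big)\to1-\alpha$.

**Proof.** Let $\zeta_n=-Z_n(p)/q$, which converges in law to $N(0,p(1-p)\varpi^2)$. For $\tau=p+t/b_n\in(0,1)$,

$$b_n\big(\widehat\xi(\tau)-\xi(p)\big)=Z_n(\tau)+b_n\big(\xi(\tau)-\xi(p)\big). \tag{2}$$

Fix $M>0$. Uniformly over $|t|\le M$, the right side is $q(t-\zeta_n)+o_p(1)$ by (G′). For $|t|>M$ and large $n$, monotonicity of $\xi$ shows that the last term has the sign of $t$ and modulus at least $qM/2$. On the event $\sup|Z_n|<qM/2$ we have $|\zeta_n|<M/2$, so for these $t$ the right side has the sign of $t-\zeta_n$. This event has probability close to one when $M$ and $n$ are large.

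Hence for each $\epsilon>0$, with probability tending to one, (2) is nonzero with the sign of $t-\zeta_n$ whenever $|t-\zeta_n|\ge\epsilon$. Integrating over $\tau$ shows that $Q_n(\xi(p))$ and the left limit $Q_n(\xi(p)-)$ both equal $p+(\zeta_n+o_p(1))/b_n$.

By (1), the interval covers if $p-s_n\le Q_n(\xi(p))<p+s_n$. It covers only if $p-s_n\le Q_n(\xi(p))$ and $Q_n(\xi(p)-)\le p+s_n$. Both events have probability tending to $1-\alpha$. **Q.E.D.**

This is a one-point version of the calculation of Chernozhukov, Fernández-Val, and Galichon (2010). It replaces FL's appeal to their functional limit theorem for the rearranged curve.

## 4 Concluding Remarks

The coverage of a direct interval depends only on the estimated distribution function at the true quantile. With rank weights, conditioning on the covariates turns this into a problem about independent Bernoulli variables. The conditional density governs the length of the interval, but it plays no part in our proofs for Section 2. In FL's semiparametric models the responses or the ranks depend on an estimated parameter, so the conditioning argument would need a further step there.

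## Appendix A. Technical Proofs for Section 2

Almost surely, the $X_i$ are distinct and $X_i=F_X^{-1}(U_i)$. Given the covariates, the $Y_i$ are therefore independent with distribution functions $H(\cdot|U_i)$. Since $D_n=O_p(n^{-1/2})$ and $h\to0$, the event

$$E_n=\{D_n\le n^{-1/2}h^{-1/4}\}$$

has probability tending to one. Lemma 2.2 applies on $E_n$ for large $n$, and there

$$(h^2+D_n)/\sigma_n=O\big(\sqrt{nh^5}+h^{1/4}\big)\to0. \tag{A.1}$$

**Proof of Theorem 2.1.** Write $\xi=\xi_p(x_0)$ and $T_n=\widehat F_n(\xi|x_0)$. The endpoints of the interval are among the $Y_i$, and almost surely no $Y_i$ equals $\xi$. By (1), coverage is therefore almost surely the event

$$p-z\sigma_n\le T_n<p+z\sigma_n.$$

Condition on any sequence of covariate samples in $E_n$. Then $T_n=\sum_iw_i1\{Y_i\le\xi\}$ is a sum of independent terms. By Lemma 2.2 and (A.1):

- its mean is $\sum_iw_ip_i=p+o(\sigma_n)$;
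- its variance is $\sum_iw_i^2p_i(1-p_i)=\sigma_n^2(1+o(1))$;
- each term is bounded by $M/m=o(\sigma_n)$.

Lindeberg's theorem gives $(T_n-p)/\sigma_n\Rightarrow N(0,1)$. As the sequence was arbitrary, the conditional coverage tends to $1-\alpha$ uniformly on $E_n$. Integrating over the covariates completes the proof. **Q.E.D.**

**Proof of Lemma 2.2.** All implied constants depend only on $K,L,r$. Put $t_i=(F_n(x)-F_n(X_i))/h$. The $t_i$ are $n$ consecutive points of the grid $m^{-1}\mathbb Z$. Since $F_n(x)$ is at distance at least $r-D_n$ from $0$ and $1$, they include every grid point of $[-A,A]$ when $\epsilon$ is small. So for each of the Lipschitz functions $\phi(t)=K(t),\ K^2(t),\ tK(t)$,

$$\sum_i\phi(t_i)=\sum_{j\in\mathbb Z}\phi(j/m)=m\int\phi+O(1), \tag{A.2}$$

the error being at most $\int|\phi'|$. This gives (i), and also $\sum_iw_it_i=O(1/m)$.

Next, $|U_i-u_x+ht_i|\le2D_n$ by the definition of $D_n$. If $w_i>0$, then $|t_i|\le A$ and $|U_i-u_x|\le Ah+2D_n\le r$. Taking $u=u_x+r$ in (S′) shows that $|\gamma|\le1/r+Lr$. Taking $u=U_i$ then yields

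$$p_i=p-\gamma ht_i+O(h^2+D_n).$$

This gives (ii). Averaging with the weights $w_i$ gives (iii), because $h/m=1/n\le2D_n$. **Q.E.D.**

For the remaining proofs, relabel the observations so that $X_1<\dots<X_n$. Probabilities involving suprema are outer probabilities where necessary.

**Proof of Theorem 2.3.** Let $V_n=\sup_{x\in\mathcal J}|\widehat F_n(\xi_p(x)|x)-p|/\sigma_n$. By (1), the band covers if $V_n<c_n$. Conversely, if it covers, then for every $x\in\mathcal J$,

$$\widehat F_n(\xi_p(x)|x)\ge p-c_n\sigma_n\quad\text{and}\quad\widehat F_n(\xi_p(x)-|x)\le p+c_n\sigma_n.$$

The $Y_i$ are almost surely distinct, so on $E_n$ the jumps of $\widehat F_n(\cdot|x)$ are at most $M/m$. Coverage thus implies $V_n\le c_n+O(m^{-1/2})$.

Lemma 2.4 and Lemma B.1 below give, for every real $v$,

$$\Pr\big(a_n(V_n-a_n)\le v\big)\to\exp(-2\kappa_0e^{-v}).$$

The limit is continuous in $v$, and $a_nm^{-1/2}\to0$. The coverage therefore tends to its value at $v=c(\alpha)+\log\kappa$, which is $(1-\alpha)^{\kappa_0/\kappa}$. Estimating $\ell>0$ by the sample proportion changes $v$ by $o_p(1)$ and leaves the limit unchanged. **Q.E.D.**

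**Proof of Lemma 2.4.** Condition on covariates in $E_n$, where $D_n\le h$ because $\delta<1/3$. Divide $\mathcal J$ into at most $n+1$ cells according to the value of $F_n(x)$. Within a cell, the weights $w_i$ and the sum $S_n$ do not depend on $x$.

Let $y^-$ and $y^+$ be the infimum and supremum of $\xi_p$ over the cell. By monotonicity in $y$, it suffices to bound $\widehat F_n(y|x)-p-S_n(x)$ at these two values. Parts (ii) and (iii) of Lemma 2.2 hold with $p_i=H(y|U_i)$ for every $y=\xi_p(x)$ from the cell. By continuity of $H$ in $y$, they also hold for $y=y^\pm$. In particular, $y^\pm$ are finite.

For $y=y^\pm$, the quantity to be bounded is

$$\sum_iw_i\Delta_i,\qquad \Delta_i=1\{Y_i\le y\}-B_i.$$

The $\Delta_i$ are independent with $E\Delta_i=p_i-p$. The two indicators in $\Delta_i$ refer to nested events, so $E\Delta_i^2=|p_i-p|$. By Lemma 2.2, the sum has mean $O(h^2+D_n)$, variance $O(h/m)=O(1/n)$, and terms bounded by $M/m$.

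Since $m>n^{2/3}$, Bernstein's inequality shows that a deviation from the mean larger than $n^{-1/2}\log n$ has probability at most $2\exp(-(\log n)^2/M')$ for a constant $M'$. A union bound over at most $2(n+1)$ sums, together with (A.1), bounds the supremum in the lemma by

$$\sigma_n\,O_p\big(\sqrt{nh^5}+h^{1/4}+h^{1/2}\log n\big).$$

This is $o_p(\sigma_n/a_n)$ because $h=n^{-\delta}$ with $\delta>1/5$. **Q.E.D.**

## Appendix B. Gaussian Approximation for the Band

We use three classical results.

**(a)** (Strassen, 1967, Theorem 1.5.) I.i.d. variables $\varepsilon_i$ with mean zero, variance one, and finite fourth moment can be realized together with a Brownian motion $W$ so that their partial sums $\Sigma(v)=\sum_{1\le i\le v}\varepsilon_i$ satisfy $\max_{j\le n}|\Sigma(j)-W(j)|=O(n^{1/4}\log n)$ almost surely.

For the other two, let $G$ be a centered stationary Gaussian process with continuous paths. Suppose its covariance $\rho$ has compact support and satisfies $\rho(t)=1-\lambda t^2/2+o(t^2)$ as $t\to0$, with $\lambda>0$. Put $\mu(c)=(\sqrt\lambda/2\pi)e^{-c^2/2}$.

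**(b)** (Bickel and Rosenblatt, 1973, Appendix; Leadbetter, Lindgren, and Rootzén, 1983, Chapters 8 and 11.) If $T,c\to\infty$ with $T\mu(c)\to\theta\in(0,\infty)$, then $\Pr(\sup_{[0,T]}|G|\le c)\to e^{-2\theta}$. The same holds with strict inequality.

**(c)** (Rice's formula; Leadbetter, Lindgren, and Rootzén, 1983, Chapter 7.) The expected number of crossings of a level $c$, upward or downward, in an interval of length $T$ is $2T\mu(c)$.

**Lemma B.1** *Under the assumptions of Theorem 2.3, for every real $v$,*

$$\Pr\Big(\sup_{x\in\mathcal J}|S_n(x)|/\sigma_n\le a_n+v/a_n\Big)\to\exp(-2\kappa_0e^{-v}).$$

**Proof.** *Step 1: approximation.* The variables $\varepsilon_i=(B_i-p)/\sqrt{p(1-p)}$ remain i.i.d. and independent of the covariates after relabeling. We may therefore realize them as in (a), with $W$ extended to the whole line.

Brownian scaling and Hölder continuity give $|W(t)-W(t')|\le O_p(n^{1/10})|t-t'|^{2/5}$ uniformly on $[0,n]$. As $nD_n+1=O_p(n^{1/2})$, it follows from (a) that

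$$\sup\big\{|\Sigma(t)-W(t')|:\ t,t'\in[0,n],\ |t-t'|\le nD_n\big\}=O_p(n^{3/10}).$$

Let $x\in\mathcal J$ and $k=nF_n(x)$. On $E_n$ and for large $n$, both $k-ms$ and $nF_X(x)-ms$ lie in $[0,n]$ whenever $|s|\le A$. Writing $K$ as the integral of $K'$, we obtain, uniformly in $x$,

$$\sum_iK\Big(\frac{k-i}{m}\Big)\varepsilon_i=\int K'(s)\,\Sigma(k-ms)\,ds=\int K'(s)\,W(nF_X(x)-ms)\,ds+O_p(n^{3/10}).$$

By (A.2) and $|S_n(x)|\le1$, the left side divided by $\sqrt{mR(K)}$ equals $S_n(x)/\sigma_n+O(m^{-1/2})$. Since $m>n^{2/3}$,

$$\sup_{x\in\mathcal J}\big|S_n(x)/\sigma_n-G_n(F_X(x)/h)\big|=O_p(n^{-1/30})=o_p(1/a_n), \tag{B.1}$$

where $G_n(t)=(mR(K))^{-1/2}\int K'(s)W(m(t-s))\,ds$.

By scaling and integration by parts, $G_n$ has the law of $G(t)=R(K)^{-1/2}\int K(t-s)\,dW(s)$. This process is stationary with continuous paths. Its covariance vanishes for $|t|>2A$ and satisfies

$$1-\rho(t)=\frac{1}{2R(K)}\int\big(K(s+t)-K(s)\big)^2ds=\lambda t^2/2+o(t^2).$$

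*Step 2: the Gaussian maximum.* Put $T=1/h=e^{a_n^2/2}$ and $c=a_n+v/a_n$, so that $T\mu(c)\to\theta=(\sqrt\lambda/2\pi)e^{-v}$. The compact set $I=F_X(\mathcal J)$ has Lebesgue measure $\ell$, because $F_X(X)$ is uniform and the flat parts of $F_X$ carry no mass.

The closed $\eta$-neighborhood $I_\eta$ of $I$ is a finite union of disjoint intervals, with total length $\ell_\eta\downarrow\ell$ as $\eta\downarrow0$. For large $T$, the restrictions of $G$ to the components of $TI_\eta$ are independent. So (b) gives

$$\Pr\big(\sup\nolimits_{TI_\eta}|G|\le c\big)\to e^{-2\theta\ell_\eta},$$

and likewise with strict inequality.

Every component of $I_\eta$ meets $I$. Hence if $|G|<c$ on $TI$ but $|G|>c$ somewhere on $TI_\eta$, then $G$ crosses $c$ or $-c$ in $T(I_\eta\setminus I)$. This set is a countable union of intervals, so (c) bounds the probability of such a crossing by $4T\mu(c)(\ell_\eta-\ell)$. All limit points of $\Pr(\sup_{TI}|G|<c)$ therefore lie in

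$$\big[e^{-2\theta\ell_\eta},\ e^{-2\theta\ell_\eta}+4\theta(\ell_\eta-\ell)\big].$$

Letting $\eta\downarrow0$ gives the limit $e^{-2\theta\ell}=\exp(-2\kappa_0e^{-v})$. It is continuous in $v$, so (B.1) completes the proof. **Q.E.D.**
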